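\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\eps}{\varepsilon}

\title{How Many Covariate Values Does Intact-VAE Need\\ to Learn Its Own Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intact-VAE is trained with a learned decoder variance, but its identifiability theorem, like that of iVAE, takes the noise as known. We ask how much the covariate must vary for the noise to be learned from a scalar outcome. If the variance is an unknown constant, two covariate values suffice and one does not. If the variance depends on the latent variable, no finite number suffices. In fact, take any two increasing piecewise polynomial decoders that equal the identity outside a bounded interval and give the same finitely many regression means. After an arbitrarily small change in one tail, suitable variance functions make their outcome distributions \emph{exactly} equal. Identifiability returns when the prior mean and variance have a joint density. Thus the conjecture of Wu and Fukumizu that the noise model is identifiable fails under the assumptions of their identifiability theorem, and holds for sufficiently continuous covariates. Treatment effects outside the region of overlap follow the same pattern.
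\end{abstract}

\section{Introduction}

Intact-VAE \cite{wf21} estimates treatment effects with a latent variable $z$ that is Gaussian given a covariate $x$. In each treatment group, a decoder turns $z$ into a Gaussian outcome with mean $f(z)$ and variance $g(z)$. Counterfactuals are computed by passing $z$ through the decoder of the other group, so it matters whether the data determine $f$.

The available guarantee \cite[Theorem 4]{wf21} comes from iVAE \cite{ivae}. For an $n$-dimensional latent variable, it identifies $f$ up to an affine map from $2n+1$ suitable covariate values. Its proof begins by deconvolving a noise that is assumed known. The implementation, however, learns $g$ by a neural network. Wu and Fukumizu report that this works well, and conjecture that identifiability extends to the learned function $g$ \cite[Sec.~4.2 and Discussions]{wf21}.

We ask what such an extension costs in covariate variation. A count of unknowns suggests a small price, since each covariate value supplies a whole density and only two functions are unknown. This count is misleading. An unknown constant variance costs almost nothing, while an unknown variance function defeats every finite number of covariate values.

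Our \textbf{contributions}, for a scalar latent variable and outcome, are the following.
\begin{enumerate}
\item[1)] An unknown constant variance is identified from two covariate values, unless the decoder is affine (Theorem~\ref{th:const}). There is also a version for iVAE in any dimension (Proposition~\ref{pr:multi}).
\item[2)] With latent-dependent variance, identifiability fails for every finite family of Gaussian priors. It fails even for smooth decoders with nearly constant variance (Theorem~\ref{th:finite}, our main result).
\item[3)] The whole model is identified when the prior parameters have a density (Theorem~\ref{th:cont}). Corollary~\ref{co:te} gives the consequences of all three theorems for treatment effects.
\end{enumerate}

\subsection{Related Work}

\textbf{Identifiable VAEs and their noise.} The theorems of \cite{ivae,wf21} fix the noise law. The follow-up \cite{wf22} assumes either a degenerate prior or that the model noise matches the true noise. Lachapelle et al.\ \cite[App.~A.4]{lach} allow an unknown isotropic variance when there are more observed than latent dimensions, because the noiseless law is then singular. Theorem~\ref{th:const} and Proposition~\ref{pr:multi} treat equal dimensions, where that argument is unavailable.

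\textbf{Unknown noise with several measurements.} An unknown additive noise can be removed when the observation has dependent signal blocks with independent noises \cite{gassiat,halva}. Latent-dependent noise is allowed in \cite{hs,zheng}, which use three conditionally independent blocks and assume that certain integral operators are injective. Here there is one outcome besides the covariate, and we assume no operator to be injective.

\textbf{Gaussian mixtures.} Unrestricted location-scale mixtures of Gaussians have long been known to be unidentifiable \cite{teicher}. Bruni and Koch \cite{bk} study uniqueness for regular mean and variance functions on a compact latent domain, a setting that does not contain ours. The difficulty in Theorem~\ref{th:finite} is that the mixing measures are not free. One decoder must reproduce $m$ distributions at once, from $m$ prescribed Gaussian priors.

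\textbf{Borrowed techniques.} Solving the heat equation sideways by a series in a Gevrey class is the device of Tychonoff's example \cite{tych} and of flatness-based control \cite{lmr}. Overcoming a loss of regularity by superlinear convergence is the Nash--Moser idea \cite{moser}. The proof of Theorem~\ref{th:cont} uses the classical computation of maps preserving the heat equation (see \cite{leut}) and an elementary form of the Li--Yau inequality \cite{ly}. We prove the forms that we need.

\section{Setup: Intact-VAE with a Learned Noise Model}

We first consider one treatment group and omit the treatment from the notation. The model is
\begin{equation}\label{eq:model}
z\mid x\sim\N(h(x),k(x)),\qquad y\mid z,x\sim\N(f(z),g(z)),
\end{equation}
with $z,y\in\R$, as in the synthetic experiments of \cite{wf21}. The \emph{prior parameter} is $\lambda=(h,k)$, with $k>0$. A \emph{decoder} is a pair $(f,g)$ of continuous functions on $\R$, with $f$ injective and $g>0$. All of $f,g,\lambda$ are unknown. A tilde marks a second model, and a prime is a derivative. Two models are \emph{observationally equivalent} if they give the same law of $y$ given $x$.

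\begin{definition}[Trivially related models]\label{def:triv}
Two models are \emph{trivially related} if there are $A(z)=az+b$ with $a\ne0$, and $\kappa\in\R$, such that
\begin{equation}\label{eq:triv}
\tf\circ A=f,\qquad \tilde h=A\circ h,\qquad \tilde k=a^2(k+\kappa),
\end{equation}
and one of the following holds:
\begin{enumerate}
\item[i)] $\kappa=0$ and $\tg\circ A=g$;
\item[ii)] $f$ is affine with slope $c$, $g$ is constant, and $\tg=g-c^2\kappa$.
\end{enumerate}
\end{definition}

This relation is symmetric and implies observational equivalence. Case i) is the usual change of units for $z$. Case ii) is explained in Example 1 below.

\section{Identifiability and Treatment Effects}

After two examples, we treat constant noise (Sec.~\ref{sec:const}), latent-dependent noise (Sec.~\ref{sec:dep}), and treatment effects (Sec.~\ref{sec:te}). Proofs follow the references.

\subsection{Examples of Noise That Cannot Be Learned}

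\textbf{Example 1.} If $f$ is affine with slope $c$ and $g$ is constant, then $y\mid x\sim\N(f(h(x)),c^2k(x)+g)$. Variance can be moved between $k$ and $g$, however much $x$ varies.

\smallskip\noindent
\textbf{Example 2.} Suppose that $x$ takes one value and $g$ is constant. Take $0<v<g$ and an independent $\xi\sim\N(0,v)$. Let $\tf$ be the increasing map that sends the law of $z$ to that of $f(z)+\xi$. Then $(\tf,g-v)$ is observationally equivalent to $(f,g)$. So one covariate value never determines the noise.

\subsection{Constant Noise}\label{sec:const}

A second covariate value removes Example 2 and leaves only Example 1.

\begin{theorem}[Two values suffice]\label{th:const}
Let $g$ and $\tg$ be constants. Suppose that two models are observationally equivalent on a set of covariate values on which $\lambda$ is not constant. Then they are trivially related on that set. In particular, $g=\tg$ unless $f$ is affine.
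\end{theorem}

\emph{Intuition.} A model with too little noise must place the remainder in its decoder. Its noiseless densities are then entire functions. Their ratio is also the exponential of a polynomial in $\tf^{-1}$ of degree at most two. These two properties force $\tf$ to be affine. The same reasoning works in higher dimension.

\begin{proposition}[iVAE with an unknown noise level]\label{pr:multi}
Let $z\mid x$ be a factorized Gaussian on $\R^n$, and let $y\mid z,x\sim\N(f(z),\sigma^2I)$ with $f:\R^n\to\R^n$ continuous and injective. Consider two observationally equivalent models of this form. Suppose that each satisfies the iVAE rank condition: its natural parameters at some $2n+1$ covariate values are affinely independent in $\R^{2n}$. Then $\sigma^2=\tilde\sigma^2$, unless both $f$ and $\tf$ are affine.
\end{proposition}

For a non-affine decoder, the known-noise theorems of \cite{ivae,wf21} therefore apply in this setting without knowledge of $\sigma$.

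\subsection{Latent-Dependent Noise}\label{sec:dep}

For a smooth function $u$ on $[0,1]$ and $1\le\rho\le3$, put
\[
\|u\|_\rho=\sum_{p\ge0}\frac{\rho^p\,\|u^{(p)}\|_\infty}{(p!)^{3/2}}.
\]
Let $\G_\rho$ be the space where this norm is finite. Let $\G^0_\rho$ be the subspace of functions that vanish to infinite order at $0$ and $1$; we extend these by zero to $\R$. The bump
\begin{equation}\label{eq:bump}
\chi(s)\propto\exp\bigl(-s^{-3}(1-s)^{-3}\bigr),\qquad \textstyle\int_0^1\chi=1,
\end{equation}
is of Gevrey order $4/3$, that is, $\|\chi^{(p)}\|_\infty\le C^{p+1}(p!)^{4/3}$. Hence $\G_3^0$ contains $\chi$ times any polynomial, and is infinite-dimensional.

\begin{theorem}[No finite number suffices]\label{th:finite}
Let $x$ take $m$ values, with any distinct Gaussian prior densities $\varphi_1,\dots,\varphi_m$, used in both models. Fix $L\in\R$, $0<\gamma<1$ and $0<v_-<v_+$. Call $\tf$ a \emph{tail correction} of $f^*$ if $\tf-f^*$ is smooth, vanishes on $(-\infty,L]$, and is bounded by $\gamma$ together with its derivative.
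\begin{enumerate}
\item[1)] Let $f$ and $f^*$ be continuous, strictly increasing, and polynomial on each of finitely many pieces. Suppose that both equal the identity outside a bounded interval, and that
\begin{equation}\label{eq:means}
\textstyle\int f\varphi_j=\int f^*\varphi_j,\qquad j=1,\dots,m.
\end{equation}
Then there are a tail correction $\tf$ of $f^*$ and bounded continuous $g,\tg\ge v_-$ such that $(f,g)$ and $(\tf,\tg)$ are observationally equivalent decoders.
\item[2)] Let $f(z)=z$. There are a smooth $g:\R\to(v_-,v_+)$ and $r>0$ with the following property. For every real $\psi\in\G_3^0$ with $\|\psi\|_3\le r$, the decoder $(f,g)$ is observationally equivalent to a decoder $(\tf,\tg)$, where $\tf$ is a smooth diffeomorphism and a tail correction of $f+\psi$, and $\tg:\R\to(v_-,v_+)$ is smooth.
\end{enumerate}
\end{theorem}

In 1), the decoders need not be close. Condition \eqref{eq:means} is also necessary for the conclusion to hold for every $\gamma$, because $\int f\varphi_j$ is the observed regression mean. In this sense the $m$ means are the only obstruction.

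In 2), one model is equivalent to an infinite-dimensional family of models. No two members are trivially related, since all their mean functions are increasing and equal the identity on $(-\infty,0]$. These examples can satisfy every assumption of \cite[Theorem 4]{wf21} except that $g$ is fixed. The interval $(v_-,v_+)$ may be arbitrarily short, so Theorem~\ref{th:const} does not extend to nearly constant noise.

\emph{Intuition.} The moment generating function of $\N(\mu,v)$ is $e^{\theta\mu+\theta^2v/2}$. When we mix over $v$ with a smooth weight, multiplication by $\theta^2$ becomes differentiation of the weight. A translation of $\mu$ then becomes an invertible operator on pairs of weights. So a discrepancy between two models can be rewritten as if it arose at any location we choose. We choose $m$ short intervals on which $g$ is steep, and adjust the second decoder there to cancel all $m$ discrepancies to first order. The remaining error is much smaller and is passed to the next $m$ intervals. In the limit no error is left.

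Sufficient continuous variation of the prior rules this out.

\begin{theorem}[A continuum suffices]\label{th:cont}
Suppose that $(h(x),k(x))$ has a Lebesgue density on $\R\times(0,\infty)$. Then every model that is observationally equivalent to $(f,g,\lambda)$ for almost every $x$ is trivially related to it, with \eqref{eq:triv} holding for almost every $x$.
\end{theorem}

No smoothness is assumed of $\tl$, and the support of $\lambda(x)$ may be arbitrarily small.

\subsection{Treatment Effects}\label{sec:te}

Now let each treatment $t\in\{0,1\}$ have its own decoder, so that $y(t)\mid z,x\sim\N(f_t(z),g_t(z))$. We use the balanced prior of \cite{wf21}, which is the same in both groups, and assume that treatment is independent of $(z,y(0),y(1))$ given $x$. We make no claim about hidden confounding. The targets are the \emph{counterfactual map} $f_1\circ f_0^{-1}$ and the conditional average treatment effect
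\[
\tau(x)=\E\bigl(f_1(z)-f_0(z)\mid x\bigr),
\]
where both means are assumed to exist. Let $O=\{x:0<p(t=1\mid x)<1\}$ be the region of overlap. Regression gives $\tau$ on $O$. The model is needed outside $O$, and for the counterfactual map.

\begin{corollary}[Treatment effects with learned noise]\label{co:te}\leavevmode
\begin{enumerate}
\item[1)] Suppose that $O$ has positive probability and $h$ is not almost surely constant on $O$. Suppose also that either the variances are restricted to be unknown constants, or $\lambda(x)$ has a density. Then the counterfactual map is identified, and so is $\tau(x)$ for almost every $x$, including $x\notin O$.
\item[2)] Let $x_0,\dots,x_m$ have any distinct Gaussian priors, with $O=\{x_1,\dots,x_m\}$ and only controls at $x_0$. With latent-dependent variances, there are two observationally equivalent models such that $(f_1,g_1)=(f_0,g_0)$ in the first and $\tau(x_0)>0$ in the second.
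\end{enumerate}
\end{corollary}

Part 1) includes affine decoders, so the ambiguity of Example 1 does not affect these targets.

\section{Conclusion}

A learned noise level and a learned noise function have very different effects on identifiability. The first needs two covariate values. The second admits exact counterexamples for every finite covariate, and is identified when the two prior parameters have a joint density.

We leave three questions open. The variance functions in Theorem~\ref{th:finite} oscillate infinitely often with unbounded slope, and we do not know whether a Lipschitz bound restores identifiability. We do not treat countably many priors, or priors that vary along a curve. Finally, Theorem~\ref{th:cont} is proved only for a scalar latent variable.

\section{Proofs}

\subsection{Constant noise}

Let $\M$ be the field of meromorphic functions on $\C$. We say that a function on $\R$ belongs to $\M$ if it has such an extension. The convolution of a probability measure with $\N(0,v)$ has a positive density $p$ that extends to an entire function with $|p(\zeta)|\le Ce^{|\zeta|^2/2v}$. In particular, $p$ has order at most two.

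\begin{lemma}\label{le:had}
Let $p_0,\dots,p_N$ be nonzero entire functions of order at most two. If $S\in\M$ and $S'=\sum_jc_jp_j'/p_j$ for constants $c_j$, then $S$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
Let $\nu_j(w)$ be the multiplicity of $w$ as a zero of $p_j$. Hadamard's factorization gives $(p_j'/p_j)''(\zeta)=2\sum_w\nu_j(w)(\zeta-w)^{-3}$, with absolute convergence. The derivative of a meromorphic function has zero residues, so $\sum_jc_j\nu_j(w)=0$ for every $w$. Hence $S'''=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Take $x_0,x_1$ with $\lambda(x_0)\ne\lambda(x_1)$. Their outcome laws differ, because $f$ and Gaussian convolution are both injective. Thus $\tl(x_0)\ne\tl(x_1)$ too, and by symmetry we may assume $v:=g-\tg\ge0$. Dividing characteristic functions shows that, given each $x$,
\begin{equation}\label{eq:deconv}
\tf(\tilde z)\overset{d}{=}f(z)+\xi,\qquad \xi\sim\N(0,v)\text{ independent of }z.
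\end{equation}
We will use that a continuous monotone map sending one nondegenerate Gaussian to another is affine, as one sees by comparing quantiles.

If $v=0$, the open intervals $f(\R)$ and $\tf(\R)$ coincide. The map $A=\tf^{-1}\circ f$ sends each prior to the corresponding prior of the second model. So it is affine, and we are done.

Let $v>0$, and let $p_j$ be the density of \eqref{eq:deconv} at $x_j$. Since $p_0>0$, the map $\tf$ is onto $\R$. Change the units of $\tilde z$ so that $\tf$ is increasing and $\tl(x_0)=(0,1)$. Then $u=\tf^{-1}$ is the standard normal quantile function composed with the distribution function of $p_0$. It is therefore real analytic, with $u'>0$. We have
\[
p_0=(2\pi)^{-1/2}e^{-u^2/2}u',\qquad \log(p_1/p_0)=Q(u),
\]
where $Q$ is a real polynomial of degree one or two. It follows that
\begin{equation}\label{eq:G}
Q(u)'=\frac{p_1'}{p_1}-\frac{p_0'}{p_0}\in\M,\qquad
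G:=\frac{p_0'}{p_0}=-uu'+\frac{u''}{u'}\in\M.
\end{equation}

\emph{Case $\deg Q=1$.} Here $u'\in\M$, so $u=(u''/u'-G)/u'\in\M$. By Lemma~\ref{le:had}, $u$ is a polynomial of degree at most two. It is a bijection of $\R$, so it is affine.

\emph{Case $\deg Q=2$.} Write $u=w+c$, where $c$ is the critical point of $Q$, and put $V=w^2$. Then $V'$ is a nonzero constant multiple of $Q(u)'$, so $V'\in\M\setminus\{0\}$. Substituting $w'=V'/(2w)$ in \eqref{eq:G} gives
\[
\frac cw+\frac1{w^2}=\frac2{V'}\Bigl(\frac{V''}{V'}-\frac{V'}2-G\Bigr)=:E\in\M .
\]
Here $E\ne0$ because $w$ is not constant. Thus $(EV-1)^2=c^2V$, which has the form $V^2+B_1V+B_0=0$ with $B_0,B_1\in\M$. Differentiation gives
\[
(2V'+B_1')V+B_1V'+B_0'=0.
\]
If $2V'+B_1'\neq0$ in $\M$, we solve for $V$. Otherwise $V+B_1/2$ is constant. Either way $V\in\M$, and Lemma~\ref{le:had} makes $V$ a polynomial of degree at most two. On $\R$ it is nonnegative and nonconstant, and it has a zero because $w$ is onto. So $w^2$ is a positive multiple of $(y-y_0)^2$ for some $y_0$, and the increasing function $w$ is affine.

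In both cases $\tf$ is affine. Dividing characteristic functions in \eqref{eq:deconv} shows that $f(z)$ is Gaussian, so $f$ is affine too. Comparing the means and variances of $y$ given $x$ yields case ii) of Definition~\ref{def:triv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:multi}]
Suppose $\tilde\sigma^2<\sigma^2$. As in \eqref{eq:deconv}, $\tf(\tilde z)$ given $x$ has a positive real analytic density $p_x$. Its restriction to any line extends to an entire function of order at most two. The image of $\tf$ is therefore dense. By invariance of domain, it is open and $u=\tf^{-1}$ is continuous on it.

On this image, $p_{x_j}/p_{x_0}$ is the ratio of the prior densities evaluated at $u$. By the rank condition, each of $u_i$ and $u_i^2$ is a constant plus a linear combination of the functions $\log p_{x_j}$. These formulas extend $u_i$ analytically to $\R^n$. On any line we get $u_i',(u_i^2)'\in\M$. So $u_i$ is either constant there or equal to $(u_i^2)'/(2u_i')\in\M$. By Lemma~\ref{le:had}, both $u_i$ and $u_i^2$ have degree at most two on the line. Hence $u_i$ is affine on every line, and $\tf$ is affine.

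Now $f(z)$ is Gaussian given each $x$. It is nondegenerate, since its support contains the open set $f(\R^n)$. Its densities have the properties used above, so the same argument shows that $f$ is affine.
\end{proof}

\subsection{Finitely many covariate values}

We allow complex-valued functions in $\G_\rho$. By Leibniz's rule, $\G_\rho$ is a Banach algebra and $\G^0_\rho$ is a closed ideal. Writing $s$ for the coordinate on $[0,1]$, we have directly from the definition
\[
\|u\|_\infty+\|u'\|_\infty\le\|u\|_\rho,\qquad \|s\|_\rho\le4,\qquad
\Bigl\|\int_0^su\Bigr\|_\rho\le4\|u\|_\rho .
\]
Suppose that $F$ is holomorphic and bounded by $M$ on the disc $|z-z_0|<2$, and that $\|u\|_\rho,\|w\|_\rho\le1$. The Taylor series of $F$ gives
\begin{equation}\label{eq:calc}
\|F(z_0+u)-F(z_0+w)\|_\rho\le2M\|u-w\|_\rho ,
\end{equation}
and the difference lies in $\G_\rho^0$ if $u-w$ does.

For $W>0$ and a map $U:\C\to\G_\rho$, define
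\[
T[U](\theta)=\int_0^1e^{W\theta^2s}\,U(\theta)(s)\,ds .
\]
Scalar functions of $\theta$ can be taken outside $T$. The next lemma reduces an entire function of $\theta$ inside $T$ to a polynomial of degree one.

\begin{lemma}[Reduction]\label{le:red}
Let $W\ge W_0>0$, $R\ge1$ and $1\le\rho-\eta<\rho\le3$. Let $U:\C\to\G^0_\rho$ be entire, real for real $\theta$, and satisfy $\|U(\theta)\|_\rho\le Me^{R|\theta|}$. Then $T[U]=T[\alpha+\theta\beta]$ for real $\alpha,\beta\in\G^0_{\rho-\eta}$ with
\[
\|\alpha\|_{\rho-\eta},\ \|\beta\|_{\rho-\eta}\le M\exp(CR^4/\eta^3),
\]
where $C$ depends only on $W_0$. If $U$ vanishes to second order at $\theta=0$, the bound may be divided by $W$.
\end{lemma}

\begin{proof}
Put $\omega=(1-\eta/\rho)^{2/3}\le1-\eta/5$ and $B=(5/\eta)^{3/2}$. The identity $\sum_p\omega^p(p+q)!/p!=q!(1-\omega)^{-q-1}$ gives
\[
(1-\eta/\rho)^p\bigl((p+q)!/p!\bigr)^{3/2}\le(q!)^{3/2}B^{q+1}.
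\]
Comparing the series for the two norms term by term, we get
\begin{equation}\label{eq:deriv}
\|u^{(q)}\|_{\rho-\eta}\le(q!)^{3/2}B^{q+1}\|u\|_\rho .
\end{equation}

Write $U=\sum_p\theta^pu_p/p!$. Cauchy's estimate at radius $p/R$ gives $\|u_p\|_\rho\le M(eR)^p$. For $u$ vanishing at both endpoints, integration by parts gives $T[\theta^2u]=T[-u'/W]$. We therefore set
\[
\alpha=\sum_{q\ge0}\frac{u_{2q}^{(q)}}{(-W)^q(2q)!},\qquad
\beta=\sum_{q\ge0}\frac{u_{2q+1}^{(q)}}{(-W)^q(2q+1)!}.
\]
By \eqref{eq:deriv} and $(2q)!\ge(q!)^2$, the $q$th term of each series has norm at most $MeRB\,X^q/\sqrt{q!}$, where $X=e^2R^2B/W$. The Cauchy--Schwarz inequality gives $\sum_qX^q/\sqrt{q!}\le\sqrt2e^{X^2}$. So the series converge in $\G^0_{\rho-\eta}$ with the stated bound, and termwise integration is justified. If $u_0=u_1=0$, the terms with $q=0$ are absent, and $\sum_{q\ge1}X^q/\sqrt{q!}\le\sqrt2Xe^{X^2}$ supplies the factor $1/W$.
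\end{proof}

The next lemma cancels any small discrepancy of this form exactly. It is important that its threshold does not depend on $W$.

\begin{lemma}[Cancellation]\label{le:canc}
Fix $\varphi_1,\dots,\varphi_m$, $W_0>0$, $L\ge0$ and $0<\gamma<1$. There is $e_1>0$ with the following property.

Let $W\ge W_0$, and let $J\subset(0,\infty)$ be a bounded open interval containing $[v_0,v_0+2W]$. Let $g_0:\R\to J$ be continuous, and constant near $L$. Let $f,f^*$ be continuous, strictly increasing, and equal to the identity outside a compact subset of $(-\infty,L)$. Suppose that, for every $j$,
\begin{equation}\label{eq:init}
\int\varphi_j\,\bigl(e^{\theta f^*}-e^{\theta f}\bigr)e^{\theta^2(g_0-v_0)/2}\,dz=T[\alpha_j+\theta\beta_j],
\end{equation}
with real $\alpha_j,\beta_j\in\G_2^0$ of norm at most $e_1$.

Then there are observationally equivalent decoders $(f,g)$ and $(\tf,\tg)$, where $\tf$ is a tail correction of $f^*$. Both $g$ and $\tg$ take values in $J$, equal $g_0$ on $(-\infty,L]$, and are smooth on a neighborhood of $[L,\infty)$. The function $g$ does not depend on $f$ or $f^*$.
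\end{lemma}

\begin{proof}
Throughout, $C$ denotes constants that depend only on the data fixed in the first sentence.

\emph{Step 1: the intervals.} The $\varphi_j$ are analytic and linearly independent. So there are $0<o_1<\dots<o_m<1/2$ with $\det(\varphi_j(o_i))\ne0$. The determinant $\det(\varphi_j(u+o_i))$ is $\prod_j\varphi_j(u)$ times a finite linear combination of real exponentials in $u$. This combination is nonzero at $u=0$, so its leading term dominates for large $u$. Fix a large $u_0\ge L$. For each stage $\ell=1,2,\dots$, put
\[
z_i=u_0+\ell+o_i,\qquad \Phi_{ji}=\varphi_j(z_i).
\]
By Cramer's rule, the entries of $\Phi^{-1}$ are bounded by $\exp(C\ell^2)$. Also put
\[
e_\ell=e_1^{(5/4)^{\ell-1}},\qquad \eps=e_\ell^{1/3},\qquad
\rho_\ell=1+\frac1\ell,\qquad \eta=\frac{\rho_\ell-\rho_{\ell+1}}2 .
\]
We suppress the dependence of $z_i,\Phi,\eps,\eta$ on $\ell$.

Let $K$ denote any bound of the form $\exp(C\ell^{10})$. An application of Lemma~\ref{le:red} with this $\eta$ and with $R\le C\ell$ costs a factor $K$. For each fixed $C$,
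\begin{equation}\label{eq:small}
\sup_{\ell\ge1}Ke_\ell^{1/12}\to0\qquad\text{as }e_1\to0.
\end{equation}
Only finitely many constants $C$ occur below, and they are the same at every stage. So one choice of $e_1$ meets all the smallness requirements.

For small $e_1$, the intervals $[z_i,z_i+\eps]$ of stage $\ell$ are disjoint and lie in $(u_0+\ell,u_0+\ell+1)$. On them, define
\[
g(z_i+\eps s)=v_0+2Ws,\qquad 0\le s\le1.
\]
Put $g=g_0$ on $(-\infty,L]$, and interpolate smoothly within $J$ on the gaps. Outside the intervals, put $\tf=f^*$ and $\tg=g$.

We define $(\tf,\tg)$ on the intervals by induction on $\ell$. Let
\[
\Delta_j^\ell(\theta)=e^{-v_0\theta^2/2}\int_{-\infty}^{u_0+\ell}\varphi_j\,\bigl(e^{\theta\tf+\theta^2\tg/2}-e^{\theta f+\theta^2g/2}\bigr)\,dz ,
\]
and note that $\Delta_j^\ell(0)=0$. The induction hypothesis is
\begin{equation}\label{eq:ind}
\Delta_j^\ell=T[\alpha_j+\theta\beta_j]\quad\text{for some real }\alpha_j,\beta_j\in\G^0_{\rho_\ell}\text{ of norm at most }e_\ell=\eps^3 .
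\end{equation}
For $\ell=1$ this is \eqref{eq:init}.

\emph{Step 2: moving the discrepancy.} Apply Lemma~\ref{le:red} to
\[
U_i(\theta)=-e^{-\theta z_i}\sum_j(\Phi^{-1})_{ij}(\alpha_j+\theta\beta_j).
\]
We obtain real $a_i,b_i\in\G^0_{\rho_\ell-\eta}$, of norm at most $K\eps^3$, with $T[U_i]=T[a_i+\theta b_i]$. Hence
\begin{equation}\label{eq:lin}
\sum_i\varphi_j(z_i)e^{\theta z_i}\,T[a_i+\theta b_i]=-\Delta_j^\ell .
\end{equation}
At $\theta=0$, invertibility of $\Phi$ gives $\int_0^1a_i=0$. Put
\[
\delta_i(s)=\int_0^sa_i,\qquad d_i=b_i/\eps .
\]
Both lie in $\G^0_{\rho_\ell-\eta}$, and in the norm of this space
\begin{equation}\label{eq:sizes}
\|\delta_i\|,\ \|\delta_i'\|\le K\eps^3,\qquad \|d_i\|\le K\eps^2 .
\end{equation}

\emph{Step 3: the second decoder.} By \eqref{eq:small} and \eqref{eq:sizes}, the map $\zeta_i(s)=z_i+\eps s+\delta_i(s)$ is an increasing diffeomorphism from $[0,1]$ onto $[z_i,z_i+\eps]$. Define
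\[
\tf(\zeta_i(s))=z_i+\eps s+d_i(s),\qquad \tg(\zeta_i(s))=v_0+2Ws .
\]
Recall that $f$ and $f^*$ are the identity here. At the point $\zeta_i(s)$,
\[
\tf-f^*=d_i-\delta_i,\qquad \tg-g=-\frac{2W\delta_i}{\eps},\qquad
\tf'=\frac{\eps+d_i'}{\eps+\delta_i'} .
\]
The first two expressions vanish to infinite order at the endpoints, so the pieces join smoothly. Moreover, $|\tf-f^*|$ and $|\tf'-1|$ are at most $K\eps\le\gamma$. In particular, $\tf$ is strictly increasing.

\emph{Step 4: the new discrepancy.} Fix $i,j$ and put
\[
P=\eps\,\varphi_j(z_i+\eps s),\qquad \tilde P=(\eps+\delta_i')\,\varphi_j(z_i+\eps s+\delta_i).
\]
Substitute $z=z_i+\eps s$ for the first model and $z=\zeta_i(s)$ for the second. The $i$th interval then contributes exactly
\[
e^{\theta z_i}\,T\bigl[e^{\theta\eps s}(\tilde Pe^{\theta d_i}-P)\bigr]
\]
to $\Delta_j^{\ell+1}-\Delta_j^\ell$.

Write $O(\eps^p)$ for an entire $\G_{\rho_\ell-\eta}$-valued function of $\theta$ with norm at most $K\eps^pe^{C|\theta|}$. Each $\varphi_j$ is bounded on the strip $|\operatorname{Im}z|\le2$. So \eqref{eq:calc}, \eqref{eq:sizes} and the exponential series give
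\begin{align*}
P&=\eps\varphi_j(z_i)+O(\eps^2), & \tilde P-P&=\varphi_j(z_i)\delta_i'+O(\eps^4),\\
e^{\theta\eps s}&=1+O(\eps), & e^{\theta d_i}&=1+\theta d_i+O(\eps^4).
\end{align*}
Use $\tilde Pe^{\theta d_i}-P=(\tilde P-P)e^{\theta d_i}+P(e^{\theta d_i}-1)$, together with $\delta_i'=a_i$ and $\eps d_i=b_i$. We get
\[
e^{\theta\eps s}(\tilde Pe^{\theta d_i}-P)=\varphi_j(z_i)(a_i+\theta b_i)+E_{ij},\qquad E_{ij}=O(\eps^4).
\]
The error $E_{ij}$ is real for real $\theta$. It takes values in the ideal $\G^0_{\rho_\ell-\eta}$, because $\tilde P-P$, $e^{\theta d_i}-1$, $a_i$ and $b_i$ do.

By \eqref{eq:lin}, the main terms cancel $\Delta^\ell_j$, and so
\[
\Delta_j^{\ell+1}=T\Bigl[\sum_ie^{\theta z_i}E_{ij}\Bigr].
\]
Apply Lemma~\ref{le:red} once more, from $\rho_\ell-\eta$ to $\rho_{\ell+1}$. It gives the representation \eqref{eq:ind} at stage $\ell+1$, with norms at most
\[
K\eps^4=Ke_\ell^{4/3}\le e_\ell^{5/4}=e_{\ell+1}
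\]
by \eqref{eq:small}. This completes the induction.

\emph{Step 5: the limit.} The intervals form a locally finite family, so $\tf$ and $\tg$ have the stated regularity. For real $\theta$, \eqref{eq:ind} gives $|\Delta_j^\ell(\theta)|\le(1+|\theta|)e^{W\theta^2}e_\ell\to0$. The functions $f,\tf$ grow linearly and $g,\tg$ are bounded, so the integrals over $\R$ converge absolutely. Under each $\varphi_j$, the two outcomes therefore have the same finite moment generating function on $\R$, and hence the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
We may increase $L$. So assume that $L\ge2$ and that $L$ lies to the right of the bounded interval in 1). In each part it suffices to verify \eqref{eq:init}.

\emph{Part 1).} Take $W_0=1$, $v_0=2v_-$ and $J=(v_-,v_0+2W+1)$, with $W\ge1$ to be chosen. Partition the bounded interval into an even number of cells $[c_i,c_i+w_i]$, with $w_i\le w$, on each of which $f$ and $f^*$ are polynomials. Let $S(s)=\int_0^s\chi$, with $\chi$ from \eqref{eq:bump}. Parametrize the cells alternately by
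\[
\zeta_i=c_i+w_iS\qquad\text{and}\qquad\zeta_i=c_i+w_i(1-S),
\]
starting with the first form. Put $g_0(\zeta_i(s))=v_0+2Ws$, and $g_0=v_0$ outside the cells. Then $g_0$ is continuous. The left side of \eqref{eq:init} is $T[U_j]$, where
\[
U_j(\theta)=\chi\sum_iw_iH_j(\theta,\zeta_i),\qquad
H_j(\theta,z)=\varphi_j(z)\bigl(e^{\theta f^*(z)}-e^{\theta f(z)}\bigr).
\]

Let $C$ now denote constants that do not depend on $W$ or on the partition. On each cell, $H_j$ is the restriction of an entire function of $z$. There are finitely many polynomial pieces, so this function is bounded by $Ce^{C|\theta|}$ on $|z-c_i|\le2$. Also $\|\zeta_i-c_i\|_3\le Cw$. For small $w$, \eqref{eq:calc} therefore shows that $H_j(\theta,\zeta_i)$ is within $Cwe^{C|\theta|}$, in $\G_3$, of the average of $H_j(\theta,\cdot)$ over the cell. Hence
\[
U_j(\theta)=\chi\int H_j(\theta,z)\,dz+U_j^\circ(\theta),\qquad
\|U_j^\circ(\theta)\|_3\le Cwe^{C|\theta|}.
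\]
Both terms are entire with values in $\G_3^0$. The first has norm at most $Ce^{C|\theta|}$, and by \eqref{eq:means} it vanishes to second order at $\theta=0$. Apply Lemma~\ref{le:red} to each term, with $\rho=3$ and $\eta=1$. This gives \eqref{eq:init} with norms at most $C(1/W+w)$. Since $e_1$ does not depend on $W$, we can take $W$ large and $w$ small and apply Lemma~\ref{le:canc}.

\emph{Part 2).} Take $J=(v_-,v_+)$, and choose $v_0$ and $W=W_0>0$ with $[v_0,v_0+2W]\subset J$. Let $g_0:\R\to J$ be smooth, constant near $L$, and equal to $v_0+2Wz$ on $[0,1]$. With $f^*=f+\psi$, the left side of \eqref{eq:init} is $T[U_j]$ for
\[
U_j(\theta)=\varphi_j(s)e^{\theta s}\bigl(e^{\theta\psi}-1\bigr)\in\G_3^0 .
\]
For $r<1$ we have $|\psi'|<1$ and $\|U_j(\theta)\|_3\le Cre^{C|\theta|}$. Lemma~\ref{le:red} gives \eqref{eq:init} with norms at most $Cr$, which is below $e_1$ for small $r$. Lemma~\ref{le:canc} now applies, and its function $g$ does not depend on $\psi$. The map $\tf$ is smooth, has positive derivative, and differs from the identity by a bounded function. So it is a diffeomorphism of $\R$.
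\end{proof}

\subsection{Continuous covariates and treatment effects}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
Write $P_\lambda$ and $\tilde P_{\tl}$ for the outcome laws of the two decoders under given prior parameters. We repeatedly use that Gaussian convolution is injective on bounded continuous functions.

\emph{Step 1: an analytic correspondence.} The set $Z=\{(\lambda,\tl):P_\lambda=\tilde P_{\tl}\}$ is the zero set of
\[
\int\Bigl|\int e^{i\xi y}\,(P_\lambda-\tilde P_{\tl})(dy)\Bigr|^2e^{-\xi^2}d\xi .
\]
Expanding the square writes this as a sum of integrals of bounded functions against products of Gaussian prior densities. So it is real analytic in $(\lambda,\tl)$. The zero set of a real analytic function is a countable union of analytic submanifolds \cite{bm}. By Sard's theorem, Lebesgue-almost every $\lambda$ is a regular value of the projection $(\lambda,\tl)\mapsto\lambda$ on each of these submanifolds.

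Since $\lambda(x)$ has a density, the following holds for almost every $x$. There is an analytic map $\Lambda$ on a disc around $\lambda(x)$, with $\Lambda(\lambda(x))=\tl(x)$ and $P_\lambda=\tilde P_{\Lambda(\lambda)}$. Fix such an $x$.

\emph{Step 2: $\Lambda$ is affine.} For bounded measurable $u$, put $U(\lambda)=\int u\,dP_\lambda$ and $\tilde U(\tl)=\int u\,d\tilde P_{\tl}$. Then $U=\tilde U\circ\Lambda$. Both functions solve the heat equation, which for $U$ reads $U_k=\frac12U_{hh}$.

The initial data $z\mapsto\int u\,d\N(f(z),g(z))$ are bounded and continuous. They form an infinite-dimensional space, because distinct Gaussians are linearly independent. So, with $k=k(x)$ fixed, we can choose four functions $u$ whose derivatives $U_h$ are linearly independent functions of $h$. These are analytic, so their Wronskian is not identically zero. Hence, at every point of some open subset of the disc, $(U_h,U_{hh},U_{hhh},U_{hhhh})$ ranges over all of $\R^4$ as $u$ varies.

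On that subset, $\nabla U=(D\Lambda)^T\nabla\tilde U$ shows that $D\Lambda$ is invertible. Let $(H,K)$ be a local inverse of $\Lambda$ on a small rectangle. Use subscripts $1,2$ for derivatives in $\tilde h,\tilde k$. The heat equation for $\tilde U=U\circ(H,K)$ is
\[
2U_hH_2+U_{hh}K_2
=U_hH_{11}+U_{hh}\bigl(H_1^2+\tfrac12K_{11}\bigr)+U_{hhh}H_1K_1+\tfrac14U_{hhhh}K_1^2 .
\]
Comparing coefficients gives $K_1=0$, $K_2=H_1^2$ and $2H_2=H_{11}$. Invertibility gives $H_1\ne0$. As $H_1^2=K_2$ does not depend on $\tilde h$, we get $H_{11}=0$, and then $H_2=0$. Therefore
\[
\Lambda(h,k)=\bigl(ah+b,\ a^2(k+\kappa)\bigr)
\]
for constants $a\ne0$, $b$, $\kappa$. By analyticity this holds on the whole disc.

\emph{Step 3: the decoders.} Compose $\tf$ and $\tg$ with $A(z)=az+b$, so that $P_{(h,k)}=\tilde P_{(h,k+\kappa)}$. For $k=k(x)$, this extends to all $h$ by analyticity. If $\kappa=0$, deconvolution gives $(f,g)=(\tf,\tg)$. Otherwise, exchange the models if necessary so that $\kappa>0$. Deconvolution gives, for each $z$ and almost every $y$,
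\begin{equation}\label{eq:mix}
\N(y;f(z),g(z))=\int\N(y;\tf(w),\tg(w))\,\N(w;z,\kappa)\,dw .
\end{equation}
After multiplication by $e^{z^2/2\kappa}$, the right side is a Laplace transform in $z$ of a positive measure. By H\"older's inequality,
\[
z\mapsto\log\N(y;f(z),g(z))+\frac{z^2}{2\kappa}
=-\frac{y^2}{2g(z)}+\frac{yf(z)}{g(z)}+(\text{terms free of }y)
\]
is convex. Indeed, each convexity inequality holds for almost every $y$, and so for every $y$ by continuity.

Divide by $y^2$ and let $y\to\infty$. This shows that $1/g$ is concave. It is positive on all of $\R$, so it is constant. Now drop the $y^2$ term, divide by $|y|$, and let $y\to\pm\infty$. This shows that $f$ is both convex and concave, so it is affine, with some slope $c$.

Taking characteristic functions in \eqref{eq:mix}, we see that for each real $\xi$ the bounded continuous functions
\[
w\mapsto e^{i\xi\tf(w)-\xi^2\tg(w)/2}\qquad\text{and}\qquad
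w\mapsto e^{i\xi f(w)-\xi^2(g-c^2\kappa)/2}
\]
have the same convolution with $\N(0,\kappa)$. So they are equal, which gives $\tf=f$ and $\tg=g-c^2\kappa$.

Thus Definition~\ref{def:triv} holds at $x$. In the original units, $A=\tf^{-1}\circ f$, and $\kappa$ is determined by $g-\tg\circ A$. So neither depends on $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:te}]
1) Take two observationally equivalent models. Theorem~\ref{th:const} or Theorem~\ref{th:cont} applies in each group $t$, and gives a pair $(A_t,\kappa_t)$. Almost everywhere on $O$, the relations \eqref{eq:triv} hold for both pairs. Since $h$ takes two values there, $A_0=A_1$, and then $\kappa_0=\kappa_1=:\kappa$. Hence $\tf_1\circ\tf_0^{-1}=f_1\circ f_0^{-1}$, and \eqref{eq:triv} holds for both decoders at almost every $x$.

If $\kappa=0$, then $f_t(z)$ and $\tf_t(\tilde z)$ have the same law given $x$. If $\kappa\ne0$, then both $f_0$ and $f_1$ are affine, and the conditional means are $f_t(h(x))=\tf_t(\tilde h(x))$. In either case the two models give the same $\tau(x)$.

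2) Let $\varphi_j$ be the prior density at $x_j$. By linear independence, there is a continuous piecewise linear $\psi$, with compact support and $|\psi'|<1$, such that $\int\psi\varphi_j=0$ for $j\ge1$ and $\int\psi\varphi_0>0$. Apply part 1) of Theorem~\ref{th:finite} to $\varphi_1,\dots,\varphi_m$, with $f(z)=z$, $f^*=f+\psi$ and $\gamma<\int\psi\varphi_0$.

Let the first model use $(f,g)$ in both groups. Let the second use $(f,g)$ for controls and $(\tf,\tg)$ for treated units. The two models are observationally equivalent, since no unit at $x_0$ is treated. In the second, $\tau(x_0)\ge\int\psi\varphi_0-\gamma>0$.
\end{proof}

\end{document}
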